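# An Arithmetic Obstruction to Building the Haar Distribution from Haar Distributions on Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Eaton and Muirhead build a Haar distributed element of the orthogonal group $\mathcal O_p$ from invariant distributions in lower dimensions and one continuously distributed scalar. We ask whether the scalar can be dropped. We allow products, of any finite length, of arbitrary fixed orthogonal matrices and independent Haar elements of subgroups, and finite mixtures of such products. For $p\ge3$, the Haar distribution on $\mathcal O_p$ cannot be obtained in this way from the groups $\mathcal O_m$ with $m\le p-2$, or from $\mathcal O_{p-1}$ alone, or, when $p$ is odd, from all the $\mathcal O_m$ with $m<p$. For $p\ge4$, a countable mixture of products with three factors from $\mathcal O_{p-1}$ does suffice. If we admit all lower dimensional subgroups whose coroots act on $\mathbb C^p$ with eigenvalues in $[-2,2]$, a finite construction exists exactly when $p$ is even or $p=7$. On a compact connected simple Lie group, no finite construction from proper regular subgroups exists. The main obstruction is a prime in the denominator of a moment, whose order is determined by the Coxeter number.

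## 1. Introduction and Summary

This paper concerns exact constructions of the Haar distribution on the group $\mathcal O_p$ of $p\times p$ orthogonal matrices, where $p\ge3$. The usual constructions are recursive in $p$; see Stewart (1980) and Diaconis and Shahshahani (1987). Eaton and Muirhead (2008) gave a two-sided recursion, which is our starting point.

Write $\mathcal L(\cdot)$ for the law of a random object. For $m<p$, regard $\mathcal O_m$ as the subgroup of $\mathcal O_p$ that fixes the first $p-m$ coordinate vectors. For $|x|\le1$ put

$$\psi(x)=\begin{pmatrix}x&\sqrt{1-x^2}&0\\ \sqrt{1-x^2}&-x&0\\0&0&I_{p-2}\end{pmatrix}.$$

If $\Gamma$ is Haar on $\mathcal O_p$, then Proposition 2.4 of Eaton and Muirhead (2008) gives

$$\mathcal L(\Gamma)=\mathcal L\big(V_1\psi(X)V_2\big).\tag{1.1}$$

Here $V_1,V_2,X$ are independent, the $V_i$ are Haar on $\mathcal O_{p-1}$, and $X$ has the density $f(x\mid p)\propto(1-x^2)^{(p-3)/2}$ of the entry $\Gamma_{11}$. Their main theorems replace $V_1$ and $V_2$ by two uniform unit vectors and a Haar element of $\mathcal O_{p-2}$.

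Every random ingredient of (1.1) except $X$ is specified by invariance under a smaller group. Could a longer product do without $X$, or at least use only a finitely valued substitute? To make the question precise, let $G$ be a compact Lie group and $\mathcal F$ a family of closed subgroups. Consider products

$$W=g_0V_1g_1V_2\cdots V_kg_k,\tag{1.2}$$

where the $g_i\in G$ are fixed and the $V_i$ are independent, each Haar on a member of $\mathcal F$. Say that a distribution on $G$ is *finitely built from* $\mathcal F$ if it is a finite mixture of laws of such products. The lengths $k$, the elements $g_i$ and the mixing probabilities are unrestricted.

**Theorem 1.1:** Let $p\ge3$. The Haar distribution on $\mathcal O_p$ is not finitely built from $\mathcal F$ in any of the following cases:

(i) $p$ is odd and $\mathcal F=\{\mathcal O_1,\dots,\mathcal O_{p-1}\}$;

(ii) $\mathcal F=\{\mathcal O_1,\dots,\mathcal O_{p-2}\}$;

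(iii) $\mathcal F=\{\mathcal O_{p-1}\}$.

Thus $X$ cannot be given finitely many values, however many factors are added to (1.1). Countably many values are enough, at the cost of one more factor.

**Theorem 1.2:** Let $p\ge4$. There is a random pair $(X,Y)$, taking countably many values in $[-1,1]^2$, such that

$$V_1\psi(X)V_2\psi(Y)V_3$$

is Haar on $\mathcal O_p$ when $V_1,V_2,V_3$ are *iid* Haar on $\mathcal O_{p-1}$ and independent of $(X,Y)$. No countable mixture of products (1.2) with at most two random factors, each from $\mathcal O_{p-1}$, is Haar.

Next we enlarge the supply of subgroups. Call a closed subgroup $H\subseteq\mathcal O_p$ *tame* if every coroot of $H$ acts on $\mathbb C^p$ with eigenvalues in $[-2,2]$. The condition is checked on each simple factor separately. It holds for finite groups, for tori, and for orthogonal, unitary and symplectic groups acting through copies of their defining and trivial representations. It is preserved by block sums and tensor products of separate groups. The first subgroup that is not tame is the irreducible copy of $SO(3)$ in $\mathcal O_5$.

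**Theorem 1.3:** Let $p\ge3$. The Haar distribution on $\mathcal O_p$ is finitely built from the tame subgroups of smaller dimension if and only if $p$ is even or $p=7$. In those cases a single product of two factors suffices.

The obstruction is not special to orthogonal groups. A closed subgroup of a compact connected Lie group $G$ is called *regular* if its identity component is normalized by some maximal torus of $G$. Examples are finite subgroups, tori, and all subgroups of maximal rank.

**Theorem 1.4:** Let $G$ be a compact connected Lie group with simple Lie algebra. The Haar distribution on $G$ is not finitely built from its proper regular subgroups.

The closest earlier results that we know concern two factors. The product of independent Haar elements of $H_1$ and $H_2$ is Haar on $G$ exactly when $G=H_1H_2$, and such factorizations were classified by Onishchik (1962). The "if" part of Theorem 1.3 uses two classical examples from that list. With more factors, the support of (1.2) can be all of $G$, so supports no longer decide the matter. Moments of bounded order do not decide it either: a device of Bannai, Nakata, Okuda and Zhao (2022) gives products that match the Haar moments to any prescribed order (Remark 4.1). The new content here is the impossibility for every length and every choice of fixed matrices and mixing probabilities.

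Our method is arithmetic. Reducing Legendre polynomials modulo a prime near their degree goes back to Holt (1912). When all the subgroups are tori, moments of (1.2) are constant terms of powers of Laurent polynomials, and only finitely many primes occur in their denominators; see Bostan, Straub and Yurkevich (2023) for obstructions of that kind. For non-abelian subgroups every large prime can occur, so we look at the *order of the first moment* in which a given prime occurs. That the Coxeter number should govern this order is suggested by the linkage principle of modular representation theory (Jantzen (2003)). Our proof uses instead the extremal projector of Asherova, Smirnov and Tolstoy (1979).

Section 2 gives a general criterion. Section 3 applies it to prove Theorems 1.1(i), 1.1(ii), 1.3 and 1.4. Section 4 treats products over $\mathcal O_{p-1}$ and proves Theorems 1.1(iii) and 1.2. Two algebraic facts are in the Appendix.

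Two cases are not settled here. For even $p$, Theorem 1.1 does not cover constructions that combine $\mathcal O_{p-1}$ with smaller groups $\mathcal O_m$. For odd $p\ge5$ other than $7$, Theorem 1.3 does not exclude constructions from subgroups that are not tame.

## 2. Denominators of Haar Averages

Let $H$ be a compact Lie group with identity component $H^0$ and maximal torus $T$. Fix a system of positive roots, and let $\rho$ be half their sum. For each positive root $\alpha$, choose root vectors $e_\alpha,f_\alpha$ in the complexified Lie algebra such that $[e_\alpha,f_\alpha]$ is the coroot $\alpha^\vee$. The positive integer $\rho(\alpha^\vee)$ is the *height* of $\alpha^\vee$, that is, the sum of its coefficients in the simple coroots. Put

$$\kappa(H)=1+\max_{\alpha>0}\rho(\alpha^\vee),$$

with $\kappa(H)=1$ if there are no roots. When there are roots, this is the largest Coxeter number of a simple factor of $H$. In particular,

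$$\kappa(\mathcal O_m)=\begin{cases}1,&m=1,2,\\ m-1,&m\ge3\text{ odd},\\ m-2,&m\ge4\text{ even}.\end{cases}\tag{2.1}$$

Let $\pi$ be a continuous representation of $H$ on $\mathbb C^d$, and let $a$ be a positive integer. We say that $\pi$ has *level at most $a$ on $H$* if every coroot acts with eigenvalues in $[-2a,2a]$. So a subgroup of $\mathcal O_p$ is tame when its representation on $\mathbb C^p$ has level at most $1$.

**Proposition 2.1:** Suppose $\pi$ has level at most $a$ on $H$, and let $V$ be Haar on $H$. There is a finitely generated subring $R\subset\mathbb C$ such that, for every $n\ge1$, all entries of the matrix $P_n=E\,\pi(V)^{\otimes n}$ lie in

$$R\left[\frac1{(an+\kappa(H)-1)!}\right].$$

**Proof:** Choose a basis of $\mathbb C^d$ consisting of weight vectors for $T$. We may work in this basis, provided the entries of the change of basis matrix and its inverse are included in $R$. Let $x_1,\dots,x_s$ represent the cosets of $H^0$. Include in $R$ also $1/s$, the entries of the $\pi(x_i)$, and the entries of the matrices by which the $e_\alpha$ and $f_\alpha$ act on $\mathbb C^d$. This is a finite list that does not depend on $n$.

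Let $P_n^0$ be the Haar average of $\pi^{\otimes n}$ over $H^0$. Since

$$P_n=\frac1s\sum_{i=1}^s\pi(x_i)^{\otimes n}P_n^0,$$

it suffices to treat $P_n^0$. Let $Z$ be the average over $T$, which is a diagonal matrix of zeros and ones. By Proposition A.1, for a suitable ordering of the positive roots,

$$P_n^0=\Big(\prod_{\alpha>0}Q_\alpha\Big)Z,\qquad Q_\alpha=\sum_{j\ge0}\frac{(-1)^j\,f_\alpha^{\,j}e_\alpha^{\,j}}{j!\,\prod_{i=1}^j(\rho(\alpha^\vee)+i)}.\tag{2.2}$$

The operators $e_\alpha$ and $f_\alpha$ act on the tensor power by the Leibniz rule, so their matrices have entries in $R$.

Each $Q_\alpha$ preserves the zero weight space, which is the range of $Z$. For $v$ in this space, $\alpha^\vee$ acts on $e_\alpha^jv$ by the scalar $2j$. All eigenvalues of $\alpha^\vee$ on the tensor power are at most $2an$, so $e_\alpha^jv=0$ when $j>an$. Every denominator that contributes to (2.2) is therefore a product of positive integers not exceeding $an+\kappa(H)-1$. ∎

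**Theorem 2.1:** Let $\Gamma$ be Haar on a compact Lie group $G$, let $\pi$ be a representation of $G$ on $\mathbb C^d$, and let $F(g)=u'\pi(g)v$ with $u,v\in\mathbb C^d$. Fix positive integers $a$ and $\kappa$. Suppose there are infinitely many $n$ such that

(a) $\ell=an+\kappa-1$ is prime, and

(b) $E\,F(\Gamma)^n$ is rational, and its denominator in lowest terms is divisible by $\ell$.

Let $\mathcal F$ be the family of closed subgroups $H$ such that $\kappa(H)<\kappa$ and $\pi$ has level at most $a$ on $H$. If $\mathcal L(W)$ is finitely built from $\mathcal F$, then $\mathcal L(F(W))\ne\mathcal L(F(\Gamma))$.

**Proof:** For a single product (1.2), independence gives

$$E\,F(W)^n=(u^{\otimes n})'\,\pi(g_0)^{\otimes n}\prod_{i=1}^k\Big(E\big[\pi(V_i)^{\otimes n}\big]\,\pi(g_i)^{\otimes n}\Big)\,v^{\otimes n}.$$

A finite mixture involves finitely many subgroups and fixed elements. Let $R$ be generated by the rings that Proposition 2.1 attaches to these subgroups, the entries of $u$, $v$ and the $\pi(g_i)$, and the mixing probabilities. Then $R$ is finitely generated.

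If $n$ satisfies (a), then $an+\kappa(H)-1\le\ell-1$ for all $H\in\mathcal F$. Hence

$$E\,F(W)^n\in R\left[\frac1{(\ell-1)!}\right].\tag{2.3}$$

By Proposition A.2, when $\ell$ is large this ring contains no rational number whose denominator is divisible by $\ell$. So $E\,F(W)^n\ne E\,F(\Gamma)^n$ for all large $n$ satisfying (a) and (b). ∎

## 3. Applications of the Criterion

Each application requires one statistic $F$ whose Haar moments are known explicitly.

**Example 3.1 (The proof of Theorem 1.1(i)):** Let $p$ be odd, let $\pi$ be the defining representation of $\mathcal O_p$, and let $F(g)=g_{11}$. For even $n$,

$$E\,\Gamma_{11}^n=\frac{1\cdot3\cdots(n-1)}{p(p+2)\cdots(p+n-2)}.\tag{3.1}$$

Take $a=1$ and $\kappa=p-1$. For a prime $\ell>p$, the number $n=\ell-p+2$ is even and satisfies (a). The last factor in the denominator of (3.1) is $\ell$, and every factor in the numerator is smaller than $\ell$. So (b) holds, and Theorem 2.1 gives the following:

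$$\text{for odd }p,\ \mathcal L(\Gamma)\text{ is not finitely built from the tame }H\text{ with }\kappa(H)\le p-2.\tag{3.2}$$

The nonzero eigenvalues of a coroot of $\mathcal O_m$ on $\mathbb C^p$, listed with multiplicity, are either

$$1,1,-1,-1\qquad\text{or}\qquad 2,-2.\tag{3.3}$$

Hence $\mathcal O_m$ is tame. By (2.1), $\kappa(\mathcal O_m)\le p-2$ when $m<p$ and $p$ is odd. Part (i) follows.

**Example 3.2 (The proof of Theorem 1.1(ii)):** In view of part (i), we may assume that $p\ge4$ is even. Let $\pi$ be the representation on $\Lambda^2\mathbb C^p$, and let $F(g)$ be the leading $2\times2$ minor of $g$. This is a matrix entry of $\pi$.

To compute its moments, let $N$ be a $p\times2$ matrix of independent standard normal variables. The Gram–Schmidt process gives $N=AS$, where $A$ is distributed as the first two columns of $\Gamma$, and $S$ is upper triangular and independent of $A$. The variables $S_{11}^2$ and $S_{22}^2$ are independent chi-squared variables with $p$ and $p-1$ degrees of freedom. For even $n$ it follows that

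$$E(\det S)^n=(p-1)p\cdots(p+n-2).$$

The same formula with $p=2$ shows that the determinant of the top $2\times2$ block of $N$ has $n$th moment $n!$. That determinant is $\det S$ times the top minor of $A$. Therefore

$$E\,F(\Gamma)^n=\frac{n!}{(p-1)p\cdots(p+n-2)}.\tag{3.4}$$

Take $a=1$ and $\kappa=p-2$. For a prime $\ell>p$, the number $n=\ell-p+3$ is even, is less than $\ell$, and satisfies (a). The denominator of (3.4) runs from $p-1$ to $\ell+1$, so (b) holds.

The eigenvalues of a coroot on $\Lambda^2\mathbb C^p$ are the sums of two of its eigenvalues on $\mathbb C^p$ with distinct indices. By (3.3), $\pi$ has level at most $1$ on each $\mathcal O_m$. By (2.1), $\kappa(\mathcal O_m)<p-2$ for $m\le p-2$. Theorem 2.1 now gives part (ii).

**Example 3.3 (The proof of Theorem 1.3):** The table lists, for each compact simple Lie algebra, the Coxeter number $\kappa$ and the least dimension $d$ of a nontrivial real representation. These values are standard. We use the identifications $A_1=B_1$, $C_2=B_2$ and $A_3=D_3$.

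| Type | $\kappa$ | $d$ |
|---|---|---|
| $A_r$ ($r=2$ or $r\ge4$) | $r+1$ | $2r+2$ |
| $B_r$ ($r\ge1$) | $2r$ | $2r+1$ |
| $C_r$ ($r\ge3$) | $2r$ | $4r$ |
| $D_r$ ($r\ge3$) | $2r-2$ | $2r$ |
| $G_2$ | $6$ | $7$ |
| $F_4$ | $12$ | $26$ |
| $E_6$ | $12$ | $54$ |
| $E_7$ | $18$ | $112$ |
| $E_8$ | $30$ | $248$ |

We have $d=\kappa+1$ for $B_r$ and $G_2$, and $d\ge\kappa+2$ otherwise. Every simple factor of a closed subgroup $H\subseteq\mathcal O_p$ acts nontrivially on $\mathbb R^p$, so it has $d\le p$. Thus $\kappa(H)\le p-2$ unless $H$ has a factor $B_r$ with $p=2r+1$, or a factor $G_2$ with $p=7$. In the first case $H$ has the same dimension as $\mathcal O_p$. For odd $p\ne7$, statement (3.2) therefore covers all tame subgroups of smaller dimension. This proves the "only if" part.

Conversely, suppose a closed subgroup $K\subseteq\mathcal O_p$ is transitive on the unit sphere of $\mathbb R^p$. Then $K\times\mathcal O_{p-1}$ acts transitively on $\mathcal O_p$ by $g\mapsto kgh'$. Let $V_1$ and $V_2$ be independent and Haar on $K$ and $\mathcal O_{p-1}$ respectively. Both $\mathcal L(V_1V_2)$ and $\mathcal L(\Gamma)$ are invariant under this action, so they are equal.

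For even $p$ take $K=U(p/2)$, whose coroots have eigenvalues in $\{0,\pm1\}$ on $\mathbb C^p$. For $p=7$ take $K=G_2$, whose coroots have eigenvalues in $\{0,\pm1,\pm2\}$ on $\mathbb C^7$. Both groups are transitive on the sphere, tame, and of smaller dimension than $\mathcal O_p$. This proves the "if" part.

**Remark 3.1:** For $p=7$, the two factors just used have $\kappa(G_2)=6$ and $\kappa(\mathcal O_6)=4$, while Example 3.1 has $\kappa=6$. So the strict inequality $\kappa(H)<\kappa$ in Theorem 2.1 cannot be relaxed.

**Example 3.4 (The proof of Theorem 1.4):** Put $\kappa=\kappa(G)\ge2$. Let $\theta^\vee$ be the highest coroot of $G$. It is the only coroot of height $\kappa-1$, and every simple coroot occurs in it. Let $a$ be its smallest coefficient, and let $\omega$ be a fundamental weight with $\omega(\theta^\vee)=a$. Then $a=1$, except in types $G_2$, $F_4$ and $E_8$, where $a=2$ and $\kappa$ is even. In all cases $n=(\ell-\kappa+1)/a$ is a positive integer for every prime $\ell>\kappa$.

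Let $\sigma$ be the irreducible unitary representation, with highest weight $\omega$, of the simply connected cover of $G$. Let $v$ be a unit highest weight vector. The center acts by scalars in $\sigma$, so $\pi=\sigma\otimes\bar\sigma$ is a representation of $G$. The function

$$F(g)=|\langle\sigma(g)v,v\rangle|^2$$

is a matrix coefficient of $\pi$. The vector $v^{\otimes n}$ generates an irreducible representation of highest weight $n\omega$, whose dimension we call $d_n$. Schur orthogonality and Weyl's dimension formula give

$$E\,F(\Gamma)^n=\frac1{d_n},\qquad d_n=\prod_{\alpha>0}\frac{(n\omega+\rho)(\alpha^\vee)}{\rho(\alpha^\vee)}.$$

The numerator of the factor for $\theta^\vee$ is $an+\kappa-1=\ell$, and all the denominators are less than $\ell$. Hence $\ell$ divides $d_n$, and (a) and (b) hold.

The weights of $\sigma$ lie in the convex hull of the Weyl group orbit of $\omega$. So every coroot of $G$ has eigenvalues in $[-a,a]$ under $\sigma$, and in $[-2a,2a]$ under $\pi$.

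Now let $H$ be a proper regular subgroup, and take roots with respect to a maximal torus of $G$ that normalizes $H^0$. The complexified Lie algebra of $H$ is the sum of a subspace of the Cartan subalgebra and the root spaces for a symmetric set $\Psi$ of roots. The coroots of $H$ are the $\alpha^\vee$ with $\alpha\in\Psi$. In particular, $\pi$ has level at most $a$ on $H$.

It remains to check that $\kappa(H)<\kappa$. This is clear if $\Psi$ is empty. Otherwise, give $\Psi$ the positive system inherited from $G$. Each simple coroot of $H$ is a positive coroot of $G$, so the height of a positive coroot in $H$ is at most its height in $G$. A coroot of height $\kappa-1$ in $H$ would have to be $\theta^\vee$, and all the simple coroots of $H$ occurring in it would have to be simple in $G$. Then $\Psi$ would contain every simple root of $G$, forcing $H=G$. Thus $\kappa(H)<\kappa$, and Theorem 2.1 gives Theorem 1.4.

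**Example 3.5 (Random circuits):** Let $G=U(d)$ with $d\ge2$, let $\pi(g)=g\otimes\bar g$, and let $F(g)=|g_{11}|^2$. Then

$$E\,F(\Gamma)^n=\binom{n+d-1}{d-1}^{-1},$$

so Theorem 2.1 applies with $a=1$ and $\kappa=d$. The family $\mathcal F$ contains $U(m)\otimes I_{d/m}$ for each proper divisor $m$ of $d$, because $\kappa(U(m))=m$. Hence no finite quantum circuit of independent Haar gates on proper subsystems maps a fixed state to an exactly Haar distributed state. This remains true when arbitrary fixed unitaries on the whole system are inserted between the gates.

## 4. Products over $\mathcal O_{p-1}$

Let $V$ be Haar on $\mathcal O_{p-1}$, and let $g,h\in\mathcal O_p$ have $g_{11}=x$ and $h_{11}=y$. Then

$$\mathcal L\big((gVh)_{11}\big)=\mathcal L\Big(xy+\sqrt{1-x^2}\sqrt{1-y^2}\,U\Big),\tag{4.1}$$

where $U$ has density $f(\cdot\mid p-1)$. Define the Gegenbauer polynomials by

$$\sum_{n\ge0}C_n(x)z^n=(1-2xz+z^2)^{-(p-2)/2},\tag{4.2}$$

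and put $\varphi_n=C_n/C_n(1)$. They are orthogonal for the weight $f(\cdot\mid p)$, so $E\varphi_n(\Gamma_{11})=0$ for $n\ge1$. Gegenbauer's product formula states that the mean of $\varphi_n$ under the law (4.1) is $\varphi_n(x)\varphi_n(y)$; see Andrews, Askey and Roy (1999, Chapter 9). For a product (1.2) with all $V_i$ Haar on $\mathcal O_{p-1}$, induction on $k$ gives

$$E\varphi_n(W_{11})=\prod_{i=0}^k\varphi_n\big((g_i)_{11}\big).\tag{4.3}$$

**Proof of Theorem 1.1(iii):** By part (i), we may assume $p$ is even. Call a sequence $(s_n)_{n\ge0}$ *exponential* if, for all $n\ge0$, it equals a fixed finite sum $\sum_jq_j(n)\zeta_j^n$ with polynomials $q_j$ and nonzero complex $\zeta_j$. Such sequences form an algebra. Each satisfies a constant coefficient recurrence that expresses $s_n$ in terms of later terms. So an exponential sequence that vanishes for all $n\ge1$ also vanishes at $n=0$.

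For even $p$, the right side of (4.2) is a rational function of $z$ that vanishes at infinity and has no pole at $0$. By partial fractions, $(C_n(x))_{n\ge0}$ is exponential for every $x$.

Let $\mathcal L(W)$ be a finite mixture of products, each with fewer than $K$ random factors. By (4.3), the sequence

$$s_n=C_n(1)^K\,E\varphi_n(W_{11})$$

is exponential, and $s_0=1$. Hence $s_n\ne0$ for some $n\ge1$, and $W$ is not Haar. ∎

**Remark 4.1:** No fixed finite set of moments can prove Theorem 1.1(iii). Following the idea of Bannai et al. (2022), choose a zero $x_j\in(-1,1)$ of $\varphi_j$ for $j=1,\dots,t$, and set

$$W=V_0\psi(x_1)V_1\cdots\psi(x_t)V_t.$$

By (4.3), $W_{11}$ and $\Gamma_{11}$ have the same moments through order $t$. Averaging a polynomial of degree at most $t$ in the matrix entries over $\mathcal O_{p-1}$ on both sides produces a polynomial of degree at most $t$ in the $(1,1)$ entry. So all joint moments of $W$ and $\Gamma$ agree through order $t$.

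**Proof of Theorem 1.2:** Let $W=V_1\psi(X)V_2\psi(Y)V_3$. Its law is invariant under left and right multiplication by $\mathcal O_{p-1}$. By Proposition 2.1 of Eaton and Muirhead (2008), this action is transitive on the matrices with a given $(1,1)$ entry in $(-1,1)$. It is therefore enough to arrange that $W_{11}$ has density $f(\cdot\mid p)$.

Since $p\ge4$, the density $f(\cdot\mid p-1)$ has a finite upper bound $B$. Any open interval $I\subseteq(-1,1)$ has the form $(\cos s,\cos t)$ with $0\le t<s\le\pi$. Associate with it the pair

$$x_I=\cos\frac{s+t}2,\qquad y_I=\cos\frac{s-t}2.$$

Given $(X,Y)=(x_I,y_I)$, formula (4.1) shows that $W_{11}$ is distributed as the image of $U$ under the increasing affine map of $(-1,1)$ onto $I$. Its density $b_I$ is Riemann integrable, vanishes off $I$, and is at most $2B/|I|$.

Let $r\ge0$ be Riemann integrable on $[-1,1]$. Choose a finite partition whose open intervals $I$ satisfy

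$$\sum_Im_I|I|\ge\frac12\int r,\qquad m_I=\inf_Ir.$$

Then the function

$$\tilde r=r-\sum_I\frac{m_I|I|}{2B}\,b_I$$

is nonnegative and Riemann integrable, and $\int\tilde r\le\big(1-\frac1{4B}\big)\int r$.

Start with $r=f(\cdot\mid p)$ and repeat this step. The remainders tend to zero in $L^1$, so

$$f(\cdot\mid p)=\sum_jw_jb_{I_j}$$

for countably many intervals $I_j$ and weights $w_j\ge0$. Integration gives $\sum_j w_j=1$. Letting $(X,Y)$ have law $\sum_jw_j\delta_{(x_{I_j},y_{I_j})}$ proves the first assertion.

For the second, a product $g_0V_1g_1V_2g_2$ lies in the set

$$\{g:(g_0'gg_2')_{11}=(g_1)_{11}\},$$

which has Haar probability zero. Shorter products lie in sets of the same kind. A countable mixture is therefore concentrated on a Haar null set. ∎

## Appendix

Here we supply the two algebraic facts used in Section 2.

**Section A.1:** We keep the notation of Section 2. For a positive root $\alpha$, consider the formal series

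$$\Pi_\alpha=\sum_{j\ge0}\frac{(-1)^j}{j!}\,f_\alpha^{\,j}e_\alpha^{\,j}\prod_{i=1}^j\big(\alpha^\vee+\rho(\alpha^\vee)+i\big)^{-1}.$$

An ordering of the positive roots is *normal* if $\alpha+\beta$ lies between $\alpha$ and $\beta$ whenever all three are positive roots. Normal orderings exist. The theorem of Asherova, Smirnov and Tolstoy (1979) states that, for a complex semisimple Lie algebra, the product $\Pi=\prod_{\alpha>0}\Pi_\alpha$ taken in a normal ordering satisfies

$$e_\beta\Pi=0=\Pi f_\beta\qquad\text{for every positive root }\beta.\tag{A.1}$$

These are identities of formal series with coefficients rational in the Cartan subalgebra. They may be applied to a weight vector of a finite dimensional representation whenever no denominator vanishes at its weight.

**Proposition A.1:** In a finite dimensional representation of $H^0$, let $P^0$ and $Z$ be the Haar averages over $H^0$ and $T$. Then $P^0=\big(\prod_{\alpha>0}Q_\alpha\big)Z$, where $Q_\alpha$ is defined in (2.2) and the product is taken in a normal ordering.

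**Proof:** Since $P^0=P^0Z$, it suffices to consider a vector $v$ of weight zero. Each $\Pi_\alpha$ preserves weights. At weight zero its denominators are positive integers, and it acts as $Q_\alpha$.

By (A.1), $\Pi v$ has weight zero and is killed by every $e_\beta$. It is therefore fixed by $H^0$. Also, $\Pi v-v$ lies in the sum of the ranges of the $f_\alpha$, and $P^0f_\alpha=0$. Hence $\Pi v=P^0\Pi v=P^0v$. ∎

**Section A.2:** The following standard specialization argument is what permits arbitrary, possibly transcendental, fixed matrices and mixing probabilities.

**Proposition A.2:** Let $R$ be a finitely generated subring of $\mathbb C$. For all but finitely many primes $\ell$, the ring $R[1/(\ell-1)!]$ contains no rational number whose denominator in lowest terms is divisible by $\ell$.

**Proof:** The $\mathbb Q$-algebra generated by $R$ is finitely generated. By the Nullstellensatz, its quotient by a maximal ideal is a number field $K$. Let $A$ be the ring of integers of $K$. The image of $R$ lies in $A[1/D]$ for some positive integer $D$.

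Suppose $\ell$ does not divide $D$. Reduction modulo a prime ideal of $A$ above $\ell$ gives a homomorphism from $R$ to a field of characteristic $\ell$. It extends to $R[1/(\ell-1)!]$, because $(\ell-1)!$ is invertible in that field. If this ring contained $b/c$ with integers $b,c$ such that $\ell\mid c$ and $\ell\nmid b$, then $b=c\cdot(b/c)$ would map to zero, which is impossible. ∎
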